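\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\newenvironment{pf}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Strict saddles can attract a noisy derivative-free linesearch,\\
and a sample size with memory avoids them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which stationary points can be reached by SDFL, the stochastic
coordinate linesearch of De~Santis, Liuzzi and Lucidi. The usual sampling rule
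averages $\lambda\Delta^{-4}$ observations per estimate, where $\Delta$ is the
stepsize; we take $\lambda$ above an explicit threshold. We show that under this
rule additive Gaussian noise can make strict saddle points attracting. For every
choice of the algorithmic parameters we construct a smooth function, in a large
dimension and with nonisolated saddles, on which SDFL converges to a strict
saddle with probability arbitrarily close to one. This holds for all starting
points close enough to a given saddle, even those with a lower function value,
if the initial stepsizes are small. Letting $\lambda$ increase along any
deterministic schedule still leaves a positive probability of this outcome. We
then show that an arbitrarily weak memory in the sample size, which enlarges it
by at most a factor $1+\log^2\Delta$, is a remedy. For every $C^2$ function that
is bounded below and has a Lipschitz gradient, and for nondegenerate noise with
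bounded third moments, almost surely every limit point is second-order
stationary.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),\qquad f(x)=\E_\xi[f(x,\xi)],
\end{equation}
where only observations $f(x,\xi)$ are available. Derivative-free methods for
\eqref{prob} typically average about $\Delta^{-4}$ observations, $\Delta$ being
the stepsize, so that the error is of the same order as the decrease $\Delta^2$
they look for. This yields convergence to stationary points. We ask which
stationary points are obtained. A stationary point is a \emph{strict saddle} if
its Hessian has a negative eigenvalue, and \emph{second-order stationary}
otherwise. Three lines of work are relevant.

\emph{Model-based methods.} Sample sizes of order $\Delta^{-4}$ appear in the
trust-region method of \cite{CMS} and, with a growing deterministic factor, in
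ASTRO-DF \cite{SHP}. The second-order results of \cite{BSV,BCMS} rely on models
that approximate the Hessian. In \cite{BSV}, second-order stationarity is
obtained along a subsequence, and the statement for the whole sequence needs
further assumptions on the models.

\emph{Direct search and linesearch methods.} First-order results under noise are
given in \cite{ADKL,Dz}. De~Santis, Liuzzi and Lucidi \cite{DLL} introduce SDFL,
a noisy version of the extrapolation method of \cite{BKLL}, with the aim of
making \emph{every} limit point stationary. With exact values, a fixed finite
set of directions gives only partial second-order information \cite{Ab}. Full
second-order guarantees have been obtained with dense sets of directions
\cite{AA}, approximate Hessian eigenvectors \cite{GRV}, or random directions
\cite{LOS}.

\emph{Noise and saddle points.} Gradient methods avoid strict saddles when they
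are randomly initialized \cite{Lee} or driven by sufficiently rich noise
\cite{Pe,BD}; see \cite{QMMZ} for recent weaker conditions. In the opposite
direction, multiplicative noise can stabilize an unstable equilibrium
\cite{ACW}, and constant-step stochastic gradient descent can converge to a
local maximizer at which its noise vanishes \cite{ZLSU}. The last result is the
closest precedent we know for Theorem~\ref{thm:attract}. In our example,
however, the oracle noise is Gaussian with the same variance everywhere. It is
the sampling rule that makes it multiplicative.

\subsection{Our contribution}

We leave the steps of SDFL unchanged and vary only the sample size
$p_k=\lceil\lambda r_k\Delta_k^{-4}\rceil$, where $r_k\ge1$ and $\lambda$ is at
least the threshold $\lambda_*$ in \eqref{sample}.

\begin{enumerate}
\item \emph{The usual rules can converge to strict saddles}
(Theorem~\ref{thm:attract}). For all parameters of SDFL there is a smooth
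function, in a large dimension and with nonisolated strict saddles, with the
following property under Gaussian noise. If $r_k\equiv1$ and the method starts
near a given saddle with small stepsizes, it converges to a strict saddle with
probability close to one. This includes starting points below the saddle value,
from which a run with exact values could never return. If $r_k$ is any
deterministic nondecreasing sequence, the probability is still positive.

\item \emph{A rule with memory does not} (Theorem~\ref{thm:second}). It is
enough to retain a fixed, arbitrarily small fraction of the sample size after a
long extrapolation and to release it gradually, as in \eqref{memory}. Under
Assumptions~\ref{a:f}--\ref{a:nondeg}, almost surely every limit point is then
second-order stationary. The method uses only the $2n$ coordinate directions,
estimates no curvature, and has no randomness other than that of the oracle.

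\item \emph{The asymptotic cost is logarithmic} (Theorem~\ref{thm:rate}). If, in
addition, the level sets are compact and the stationary points nondegenerate,
the iterates converge to a local minimizer. The squared error after $N$
observations is almost surely ${\cal O}(N^{-1/2}\log^6N)$.
\end{enumerate}

\subsection{Assumptions}

\begin{assumption}\label{a:f}
The function $f$ is twice continuously differentiable and bounded below by
$f_{\rm low}$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:var}
Each oracle call at $x$ returns $f(x,\xi)$ for a new independent $\xi$. This
observation has mean $f(x)$ and variance at most $V$.
\end{assumption}

\begin{assumption}\label{a:nondeg}
On each bounded set of points $x$, the variance of $f(x,\xi)$ is bounded away
from zero and $\E|f(x,\xi)-f(x)|^3$ is bounded.
\end{assumption}

In \cite{DLL}, $f$ is required both to have compact level sets and to be bounded
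above. These conditions are incompatible on $\R^n$, so we prove the first-order
facts that we need. Throughout, $\|\cdot\|$ is the Euclidean norm.

\section{The linesearch algorithm}

We recall SDFL, writing $\gamma$ for the product $\gamma c\epsilon_f$ of
\cite{DLL}. Let $F(z)$ be an estimate of $f(z)$. A \emph{test} from $z$ to $z'$
has \emph{length} $s=\|z'-z\|$ and \emph{passes} if $F(z')\le F(z)-\gamma s^2$.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Algorithm SDFL.} Data: $\theta\in(0,1)$, $\eta\in(0,1]$, $\gamma>0$,
$x_0\in\R^n$, $\tilde\alpha_0^i>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $\Delta_k=\max_i\tilde\alpha_k^i$,
$\bar\alpha_k^i=\max\{\tilde\alpha_k^i,\eta\Delta_k\}$ and $y=x_k$.
\item For $i=1,\dots,n$:
\begin{enumerate}
\item Compute a new estimate $F(y)$. Test from $y$ to $y+\bar\alpha_k^ie_i$ and,
if this fails, from $y$ to $y-\bar\alpha_k^ie_i$. If both fail, set
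$\alpha_k^i=0$.
\item If a direction $p=\pm e_i$ passed, set $\alpha=\bar\alpha_k^i$ and double
$\alpha$ as long as the \emph{expansion test} from $y+\alpha p$ to $y+2\alpha p$
passes. Set $\alpha_k^i=\alpha$ and $y\leftarrow y+\alpha p$.
\end{enumerate}
\item Set $x_{k+1}=y$. If $x_{k+1}=x_k$, set
$\tilde\alpha_{k+1}^i=\theta\bar\alpha_k^i$ for all $i$. Otherwise the iteration
is \emph{successful}, and
$\tilde\alpha_{k+1}^i=\max\{\alpha_k^i,\bar\alpha_k^i\}$ for all $i$.
\end{enumerate}
\end{minipage}}

\medskip\noindent
Each test computes a new estimate at its endpoint and reuses the one at its
starting point. Put $D_k=\max\{\Delta_k,\Delta_{k+1}\}$. Then
$\alpha_k^i\le D_k$ and $\Delta_{k+1}\ge\theta D_k$.

\section{Estimates of $f$ and sampling rules}

Let $\cF_k$ be generated by the observations made before iteration $k$. Each
estimate in iteration $k$ is the mean of
\begin{equation}\label{sample}
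p_k=\lceil\lambda r_k\Delta_k^{-4}\rceil\ \text{ observations},\qquad
\lambda\ge\lambda_*:=\frac{576\,nV}{\gamma^2\eta^4(1-\theta^2)},
\end{equation}
where $r_k\ge1$ is $\cF_k$-measurable. The accuracy requirement of \cite{DLL} is
a lower bound on $p_k$ proportional to $(\min_i\bar\alpha_k^i)^{-4}$, and every
such rule meets it for $\lambda$ large enough. For $\eta=1$, the smallest sample
sizes allowed there correspond to $r_k\equiv1$.

The \emph{rule with memory} has a parameter $\mu\in(0,1)$ and is given by
$r_0=1$ and
\begin{equation}\label{memory}
r_{k+1}=\min\Big\{1+\log^2\Delta_{k+1},\
\max\big\{1,\ (r_k-\mu)(\Delta_{k+1}/\Delta_k)^4\big\}\Big\}.
\end{equation}
To read it, let $B_k=\lambda\Delta_k^{-4}$ be the usual sample size and
$m_k=r_kB_k$ the one we use, both before rounding. Then $m_{k+1}$ is the
projection of $m_k-\mu B_k$ onto
$[B_{k+1},(1+\log^2\Delta_{k+1})B_{k+1}]$. The limiting value $\mu=1$ gives back
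$r_k\equiv1$.

For a test $t$ from $z$ to $z'$, of length $s_t$, let
$\omega_t=F(z')-F(z)-f(z')+f(z)$. Summing over the tests performed in iteration
$k$, define
\[
U_k=\sum_t\frac{\omega_t^2}{\gamma^2s_t^2},\qquad S_k^2=D_k^2+U_k,\qquad
a=\frac{\gamma\eta^2}{16},\qquad b=a(1-\theta^2).
\]
In particular, $|\omega_t|\le\gamma s_t\sqrt{U_k}$.

\begin{lemma}\label{lem:U}
Under Assumption~\ref{a:var} and \eqref{sample},
$\ \E[\gamma U_k\mid\cF_k]\le b\Delta_k^2/(2r_k)$.
\end{lemma}

\begin{pf}
Each estimate enters at most two tests. For coordinate $i$, the tests that
involve $y$ or $y\pm\bar\alpha_k^ie_i$ have length
$\bar\alpha_k^i\ge\eta\Delta_k$. Those that involve the $j$-th expansion point
have length at least $2^{j-1}\bar\alpha_k^i$. Give the first three estimates
weight $w=1$, and the $j$-th expansion estimate weight $w=4^{1-j}$. Then
\begin{equation}\label{weights}
U_k\le\frac{4}{\gamma^2\eta^2\Delta_k^2}\sum w\,(F-f)^2,
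\end{equation}
where the sum is over the computed estimates, and all possible weights add up to
$13n/3$. Whether and where an estimate is computed is decided before its
observations are drawn. Hence
$\E[U_k\mid\cF_k]\le18nV/(\gamma^2\eta^2\Delta_k^2p_k)$, and \eqref{sample}
gives the claim.
\end{pf}

\section{Convergence analysis}

\subsection{Preliminary properties}

As in \cite{CMS,Dz,DLL}, we use the improvement function
$\Phi_k=f(x_k)+a\Delta_k^2$. The gradient bound below adapts the mean value
argument of \cite{BKLL,DLL}.

\begin{proposition}\label{prop:path}
Let $\nabla f$ be $L$-Lipschitz and $\hat c=2\gamma\sqrt n+3Ln$. If iteration
$k$ terminates, then
\begin{gather}
\Phi_{k+1}\le\Phi_k-bS_k^2+\gamma U_k,\label{decr}\\
\|x_{k+1}-x_k\|\le\sqrt n\,D_k,\qquad
\max\{\|\nabla f(x_k)\|,\|\nabla f(x_{k+1})\|\}\le\hat c\,S_k.\label{grad}
\end{gather}
If $f$ is bounded below and $U_k<\infty$, iteration $k$ terminates.
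\end{proposition}

\begin{pf}
A passed test changes $f$ by at most
$-\gamma s_t^2+|\omega_t|\le-\gamma s_t^2/2+\omega_t^2/(2\gamma s_t^2)$. So the
total change in $f$ is at most
$-\frac\gamma2\sum_{\rm passed}s_t^2+\frac\gamma2U_k$, which proves the last
statement.

In a successful iteration some passed test has length at least $\eta\Delta_k$.
If $\Delta_{k+1}>\Delta_k$, one has length $\Delta_{k+1}/2$. Thus
$\frac\gamma2\sum_{\rm passed}s_t^2\ge2aD_k^2$, and
$\Phi_{k+1}\le\Phi_k-aD_k^2+\gamma U_k/2$. In an unsuccessful iteration,
$\Phi_{k+1}=\Phi_k-bD_k^2$. Since $b\le a\le\gamma/2$, \eqref{decr} follows.

By the mean value theorem, the segment of a failed test along $p$ contains a
point where $\nabla f^\top p\ge-\gamma(D_k+\sqrt{U_k})$. That of a passed test
contains a point where $\nabla f^\top p\le\gamma\sqrt{U_k}$. For each $i$ there
are either two failed tests in opposite directions, or a passed and a failed
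test in the same direction. All these points lie within
$\sqrt{n+3}\,D_k\le2\sqrt nD_k$ of $x_k$. Hence
$|\partial_if(x_k)|\le\gamma(D_k+\sqrt{U_k})+2L\sqrt nD_k$. Together with
$\alpha_k^i\le D_k$, this gives \eqref{grad}.
\end{pf}

\begin{corollary}\label{cor:first}
Under Assumptions~\ref{a:f}--\ref{a:var} and \eqref{sample}, SDFL is almost
surely well defined and $\sum_k\E[S_k^2]\le2(\Phi_0-f_{\rm low})/b$. Almost
surely, $\Delta_k\to0$, $\nabla f(x_k)\to0$, and $f(x_k)$ converges.
\end{corollary}

\begin{pf}
By Lemma~\ref{lem:U}, $U_k<\infty$ almost surely, and \eqref{decr} gives
$\E[\Phi_{k+1}+bS_k^2/2\mid\cF_k]\le\Phi_k$. Sum over $k$, then use \eqref{grad}
and the convergence of the nonnegative supermartingale $\Phi_k-f_{\rm low}$.
\end{pf}

\subsection{Attraction to strict saddles}

Our first main result concerns the rules without memory.

\begin{theorem}\label{thm:attract}
For all $\theta\in(0,1)$, $\eta\in(0,1]$ and $\gamma>0$ there are a dimension
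$n=n(\theta)$ and a $C^\infty$ function $f$ on $\R^n$ with the following
properties. It has a Lipschitz gradient and compact level sets, and on the unit
ball it is a singular indefinite quadratic form. Let the noise be additive and
Gaussian with any variance $V>0$, and let \eqref{sample} hold.
\begin{itemize}
\item[(i)] Let $r_k\equiv1$. For every $\beta<1$ there is $\rho>0$ such that,
whenever $\|x_0\|\le\rho$ and $\Delta_0\le\rho$, the iterates converge to a
strict saddle of value $0$ with probability at least $\beta$.
\item[(ii)] Let $(r_k)$ be deterministic and nondecreasing. There is $\rho>0$
such that, whenever $\|x_0\|\le\rho$ and $\Delta_0\le\rho$, the iterates
converge to such a saddle with positive probability.
\end{itemize}
\end{theorem}

The function will depend on $x$ through five linear combinations and will
contain a large parameter $K$. All coordinates but one have curvature of order
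$K$, so their tests are almost always decided correctly. They drive a certain
cone towards the saddle. The last coordinate is almost flat, so the noise
decides its tests. Its moves are harmless once the method is trapped, and from
any other state they can bring the method into the cone. Leaving the trap has
probability exponentially small in $K$, whereas returning has probability only
polynomially small.

We first build the directions. Write $X=(u,v,y)\in\R^2\times\R^2\times\R$ and
\[
q(X)=X^\top QX=\|u-v\|^2+\|v\|^2-y^2,\qquad R=3/\theta.
\]
For $\eps>0$, consider the cones
\[
\cC=\{X:\|(v,y)\|\le\eps\|u\|\},\qquad
\cC_1=\{X:\|(v,y)\|\le\eps|u_1|\}\subset\cC .
\]
A \emph{$\tau$-accurate sweep} along $A_1,\dots,A_N\in\R^5$ is Step~2 of SDFL,
with these vectors in place of the $e_i$ and with unit initial stepsizes, in
which every test that lowers $q$ by more than $\tau$ passes and every test that
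raises $q$ by more than $\tau$ fails.

\begin{lemma}\label{lem:sweep}
There are $\eps,\tau>0$ and vectors $A_1,\dots,A_N$ spanning $\R^5$, with
$q(A_i)>0$, such that every $\tau$-accurate sweep from $X$ behaves as follows.
\begin{itemize}
\item[(i)] If $\|X\|\le1/8$, no test passes.
\item[(ii)] If $X\in\cC$ and $\|X\|\le R$, the sweep is either \emph{idle} or
\emph{active}. In an idle sweep no test passes, and $\|X\|\le2$. In an active
sweep some test passes, no expansion test passes, and the final point lies in
$\cC_1$ and has norm at most $1/16$.
\end{itemize}
\end{lemma}

\begin{pf}
Let $z=1/(8R)$, $Z=ze_1$ and $\cP=\{P\in\cC:1\le\|P\|\le R\}$. For $P\in\cP$
define
\[
c(P)=\frac{4\|P\|^2}{P^\top Q^{-1}P},\qquad G(P)=\frac{c(P)}2Q^{-1}P,\qquad
G'(P)=P-G(P)-Z .
\]
Expanding the square gives
\begin{equation}\label{half}
q(X\mp G(P))-q(X)=c(P)\big(\|P\|^2\mp P^\top X\big).
\end{equation}
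The direction $G(P)$ will detect that $X$ is near $\pm P$, and $G'(P)$ will then
move the point near $\pm Z$.

Consider first $\eps=0$, so that $P=(u,0,0)$ with $r=\|u\|\in[1,R]$. Then
$c(P)=2$, $G=(2u,u,0)$, $G'=(-u,-u,0)-Z$, $q(G)=2r^2$ and $q(G')=r^2+z^2$.
Moreover $\|QG'\|\le r+2z$, and $|X^\top QG'|\le z\|X\|$ for $X\in\cC$. This
gives three facts.
\begin{itemize}
\item[(a)] From $\|X\|\le1/8$, the moves $\pm G$ and $\pm G'$ raise $q$ by at
least $1/2$.
\item[(b)] From $X\in\cC$ with $\|X\|\le R$, the moves $\pm G'$ raise $q$ by at
least $1/2$.
\item[(c)] For $X=P$, the values of $q$ at $X-G$, $X-2G$, $X-G+G'$, $X-G-G'$ and
$X-G-2G'$ are $r^2$, $5r^2$, $4r^2+z^2$, $z^2$ and $r^2+4z^2$. So after the move
$-G$, its expansion fails, $+G'$ fails, $-G'$ passes, and the expansion of $-G'$
fails, each with margin at least $1/2$.
\end{itemize}
By continuity and compactness we can fix $\eps\in(0,1)$ such that, for all
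$P\in\cP$, we have $c(P)\ge1$, $q(G)>0$ and $q(G')>0$, and (a)--(c) hold with
margin $1/4$, with (c) valid whenever $\|X-P\|\le\eps$.

Choose $\tau\le1/8$ with $\sqrt{11R\tau}\le\eps z/2$. Let $P_1,\dots,P_m\in\cP$
be a $\tau$-net of $\cP$ that spans $\R^5$, listed by nonincreasing norm. Our
list is $G(P_1),G'(P_1),\dots,G(P_m),G'(P_m)$. It spans $\R^5$, and (i) follows
from (a).

Let $X$ be as in (ii). If $\|X\|\ge1+4\tau$, take a net point $P'$ within $\tau$
of $X'=(1-4\tau/\|X\|)X\in\cP$. Then
\[
(X-P')^\top P'\ge4\tau(\|X'\|-\tau)-\tau(\|X'\|+\tau)>\tau .
\]
By \eqref{half}, some test passes no later than at $G(P')$. In particular,
$\|X\|\le2$ if no test passes.

Suppose that some test passes. By (b), the first one is along $\pm G(P)$ for a
net point $P$, and by symmetry we may assume that it is along $-G(P)$. By
\eqref{half}, $P^\top X\ge\|P\|^2-\tau$. Also $\|P\|\ge\|X\|-5\tau$: this
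follows from $\|P\|\ge\|P'\|$ if $\|X\|\ge1+4\tau$, and from $\|P\|\ge1$
otherwise. Therefore
\[
\|X-P\|^2\le\|X\|^2-\|P\|^2+2\tau\le11R\tau\le(\eps z/2)^2 .
\]
By (c), the sweep reaches $Z+(X-P)$ with no expansion. This point lies in
$\cC_1$ and has norm at most $3z/2\le1/16$. By (a), all later tests fail.
\end{pf}

Set $n=N+1$, $\kappa=\eta/(8R)$ and $A_n=\kappa e_2/K$, so that the last
coordinate moves $u_2$ only. Let $A$ be the matrix with columns
$A_1,\dots,A_n$, and put
\[
f_0(x)=\gamma K\,q(Ax),\qquad X_k=Ax_k,\qquad
\Psi_k=\max\{\Delta_k,\|X_k\|/R\}.
\]
We take $f=f_0+\chi$, where $\chi$ is smooth, vanishes on the unit ball, and is
a large multiple of $\|x\|^2$ for $\|x\|\ge2$.

It is convenient to study an \emph{ideal run}. This is SDFL on $f_0$ with
independent Gaussian estimation errors of variance
$V/\min\{p_k,2\lambda r_k\Delta_k^{-4}\}$. It coincides with the true run as
long as $\Delta_k^4\le\lambda$ and all evaluated points lie in the unit ball.
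Put $I_k=\gamma^2\lambda r_k/V$, so that
$I_k\ge I_*:=576n/(\eta^4(1-\theta^2))$. The error variance then lies between
$\gamma^2\Delta_k^4/(2I_k)$ and $\gamma^2\Delta_k^4/I_k$, and the proof of
Lemma~\ref{lem:U} still applies. In the rest of this subsection, $c$ and $C$
denote positive constants that depend only on $\theta$ and $\eta$, and $K$ is
large in terms of them.

By \eqref{weights}, $U_k\le18n\Delta_k^2\Gamma/(\eta^2I_k)$, where $\Gamma$ is a
fixed convex combination of squared standard normal variables independent of
$\cF_k$. Jensen's inequality gives $\E e^{\Gamma/4}\le\sqrt2$. So
$U_k/\Delta_k^2$ has bounded conditional second moments. We say that iteration
$k$ has a \emph{gross error} if $U_k>K\Delta_k^2$. Then
\begin{equation}\label{gross}
\PP(\text{gross error in iteration }k\mid\cF_k)\le2e^{-cKI_k}.
\end{equation}

Next, suppose that coordinate $i$ is explored from a point with image $X$ under
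$A$, and that a test of length $s$ ending at distance $\alpha\le2s$ from that
point passes. Expanding $f_0$ gives
$s+K\alpha\,q(A_i)\le2K|A_i^\top QX|+\sqrt{U_k}$. Hence
\begin{equation}\label{steps}
\alpha\le C\big(\|X\|+\sqrt{U_k}/K\big)\quad(i\le N),\qquad
s\le4\kappa\|X\|+\sqrt{U_k}\quad(i=n).
\end{equation}
So the iterations of the ideal run terminate almost surely, and
\begin{equation}\label{growth}
\Psi_{k+1}\le C\big(\Psi_k+\sqrt{U_k}\big).
\end{equation}

Suppose that $\bar\alpha_k^1,\dots,\bar\alpha_k^N$ have a common value
$\delta_k$ and that there is no gross error. After division by $\delta_k$, the
first $N$ coordinates perform a sweep from $X_k/\delta_k$ whose tests of unit
length are decided by the sign of the change in $q$ whenever that change exceeds
$(1+\sqrt K/\eta)/K$ in modulus. These are the only tests that occur in
Lemma~\ref{lem:sweep}, so the lemma applies for large $K$. We say that the run
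is \emph{trapped at $k$} if
\[
\bar\alpha_k^1=\dots=\bar\alpha_k^N=\delta_k,\qquad X_k\in\cC_1,\qquad
\|X_k\|\le R\delta_k .
\]

\begin{lemma}\label{lem:trap}
For large $K$ there is an integer $T\le C\log K$ such that the ideal run has the
following properties.
\begin{itemize}
\item[(i)] If it is trapped at $k$ and iteration $k$ has no gross error, it is
trapped at $k+1$. If moreover the sweep is active, then
$\|X_{k+1}\|\le\delta_{k+1}/8$.
\item[(ii)] Let $I_j\le I$ for $k\le j<k+T$. Given $\cF_k$, with probability at
least $K^{-CI}$ the run is trapped at some time in $(k,k+T]$ and has no gross
error from iteration $k$ until then.
\end{itemize}
\end{lemma}

\begin{pf}
(i) The first $N$ coordinates do not expand, so their stepsizes remain equal. We
have $\delta_{k+1}\ge\theta\delta_k$, and $\delta_{k+1}\ge\delta_k$ after an
active sweep. The last coordinate preserves $\cC_1$ and moves $X$ by at most
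$\kappa\Delta_{k+1}/K\le\delta_{k+1}/16$. Both claims now follow from
Lemma~\ref{lem:sweep}(ii), because $2/\theta+1/16\le R$.

(ii) We prescribe three phases, all without gross errors.

First, require $U_k\le\Delta_k^2$, which has conditional probability at least
$1/2$. Since $A_1,\dots,A_N$ span $\R^5$, we have
$\|\nabla f_0(x)\|\ge c\gamma K\|Ax\|$. Also $\hat c\le C\gamma K$ for $f_0$. So
\eqref{grad} gives $\|X_{k+1}\|\le Cd$, where $d=\Delta_{k+1}$.

Second, for several iterations, require that coordinate $n$ pass along $+e_n$
and then pass exactly $J$ expansion tests. In the first of these iterations,
\eqref{steps} shows that the first $N$ coordinates leave $\|X\|$ and their own
stepsizes below $C_0d$, where $C_0\ge1$ does not depend on $K$. Fix $J$ with
$2^J\eta^2\ge16C_0$. After this iteration, the first $N$ stepsizes
$\bar\alpha^i$ all equal $\delta=\eta\Delta$, and $\|X\|\le\delta/8$. By
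Lemma~\ref{lem:sweep}(i), both properties persist and only coordinate $n$ moves
from then on, while $\Delta$ grows by the factor $2^J$ per iteration. Throughout,
$\|(v,y)\|\le C_0d$ and $u_2\ge\kappa\Delta/K-C_0d$. After at most $C\log K$
iterations, therefore, $X\in\cC$ and $\|X\|\ge\kappa\delta/(2K)$.

Third, require that both tests of coordinate $n$ fail, up to and including the
first iteration with an active sweep. Each idle sweep has $\|X\|\le2\delta$ and
multiplies $\delta$ by $\theta$. So Lemma~\ref{lem:sweep}(ii) keeps applying,
and an active sweep occurs within $C\log K$ iterations. The run is then trapped.

In the last two phases $\|X\|\le C\Delta_j$ when coordinate $n$ is reached in
iteration $j$. The values of $f_0$ at the at most $J+2$ points of its
exploration then differ by at most $C\gamma\Delta_j^2$. The prescribed outcomes
are enforced by placing each estimate in an interval of length
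$\gamma\Delta_j^2$ within $C\gamma\Delta_j^2$ of its mean, which has probability
at least $e^{-CI_j}$. By \eqref{gross}, excluding gross errors leaves at least
half of this for large $K$. Multiplying over the iterations proves (ii).
\end{pf}

\noindent{\bf Proof of Theorem~\ref{thm:attract}.}
We use the Dubins--Savage inequality \cite{DS}: if a martingale $M_k$ has
$M_0=0$ and increments of conditional variance at most $s^2$, then
\begin{equation}\label{DS}
\PP(M_k\ge t+hk\text{ for some }k)\le(1+ht/s^2)^{-1}\qquad(t,h>0).
\end{equation}

\emph{Step 1: contraction.} Call an iteration of the ideal run \emph{regular} if
it starts trapped and has no gross error. Let $N_k$ be the number of irregular
iterations before $k$. Put $\ell=\log(1/\theta)$ and
$\zeta_k=(3+4\ell/\eta^2)U_k/\Delta_k^2$. By Lemma~\ref{lem:U} and
$1-\theta^2\le\min\{1,2\ell\}$,
\[
\E[\zeta_k\mid\cF_k]\le5\ell/16 .
\]
In a regular iteration, $\Psi_k=\Delta_k$ and $\Psi_{k+1}=\Delta_{k+1}$. By
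\eqref{steps} and the choice of $\kappa$, a passed test of coordinate $n$ has
$\eta\Delta_k\le s\le2\sqrt{U_k}$. Thus
$\Delta_{k+1}\le\max\{\Delta_k,4\sqrt{U_k}\}$, and so
$\log(\Psi_{k+1}/\Psi_k)\le3U_k/\Delta_k^2\le\zeta_k$. If the sweep is idle,
either the iteration is unsuccessful or $4U_k\ge\eta^2\Delta_k^2$. In both cases
$\log(\Psi_{k+1}/\Psi_k)\le\zeta_k-\ell$. In an irregular iteration,
\eqref{growth} gives $\log(\Psi_{k+1}/\Psi_k)\le C+\zeta_k$.

By Lemmas~\ref{lem:trap}(i) and \ref{lem:sweep}(i), a regular active iteration
is followed by a regular idle one or by an irregular one. So at least
$k/2-N_k-1$ of the first $k$ iterations are regular and idle, and
\begin{equation}\label{logpsi}
\log(\Psi_k/\Psi_0)\le-\ell k/2+C_1(N_k+1)+\sum_{j<k}\zeta_j ,
\end{equation}
where $C_1$ does not depend on $K$.

\emph{Step 2: irregular iterations are rare.} Let $t_0<t_1<\cdots$ be the times
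at which the run is trapped. Put $g_j=t_{j+1}-t_j$ if $t_j<\infty$ and iteration
$t_j$ has a gross error, and $g_j=0$ otherwise. By Lemma~\ref{lem:trap}(i),
$N_k\le t_0+\sum_{j<k}g_j$.

Split time into the intervals $\{k:I\le I_k<2I\}$, where $I=2^iI_*$ and $i\ge0$.
For the interval that contains $t_j$, let $h_j\le\infty$ be the number of its
iterations from $t_j$ on, and put $\pi=2e^{-cKI}$ and $\pi'=K^{-2CI}$. By
\eqref{gross} and Lemma~\ref{lem:trap}(ii), $\PP(g_j>0\mid\cF_{t_j})\le\pi$ and
\[
\PP(g_j>t\mid\cF_{t_j})\le\pi(1-\pi')^{\lfloor(t-1)/T\rfloor}
\qquad(1\le t\le h_j).
\]
Hence $\hat g_j=\min\{g_j,h_j\}$ satisfies
$\E[\hat g_j^2\mid\cF_{t_j}]\le C\pi(T/\pi')^2$. In a finite interval, each
value of $h_j$ corresponds to one deterministic time. Summing over these values,
the probability that $g_j\ne\hat g_j$ for some $t_j$ in the interval is at most
$\pi T/\pi'$. Both bounds, even when summed over $i$, tend to zero as
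$K\to\infty$. We can therefore fix $K$, depending only on $\theta$ and $\eta$,
so that
\[
\E[\hat g_j\mid\cF_{t_j}]\le\E[\hat g_j^2\mid\cF_{t_j}]\le\frac{\ell}{32C_1},
\qquad \PP(g_j\ne\hat g_j\text{ for some }j)\le\frac14 .
\]

\emph{Step 3: conclusion.} Apply \eqref{DS} to the compensated sums of the
$\zeta_j$ and of the $\hat g_j$. With probability tending to one as
$t\to\infty$, uniformly in the initial state, we have
$\sum_{j<k}\zeta_j\le t+3\ell k/8$ and $C_1\sum_{j<k}\hat g_j\le t+\ell k/16$
for all $k$.

If $r_k\equiv1$, then $\hat g_j=g_j$, and $t_0$ has a geometric tail that is
uniform in the initial state. By \eqref{logpsi}, for each $\beta<1$ there is
$C_\beta$ such that, from any initial state and with probability at least
$\beta$,
\begin{equation}\label{decay}
\Psi_k\le C_\beta\Psi_0e^{-\ell k/16}\qquad\text{for all }k.
\end{equation}
For general $(r_k)$, Lemma~\ref{lem:trap}(ii) and \eqref{growth} show that, with
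positive probability, the run is trapped within $T$ iterations while $\Psi$
grows by a bounded factor. From then on the argument above applies with $t_0=0$
and succeeds with conditional probability at least $1/2$. So \eqref{decay} holds
with positive probability, for a constant independent of the initial state.

Suppose that \eqref{decay} holds and $\rho$ is small. Then
$\Delta_k^4\le\lambda$ for all $k$, and all evaluated points have norm at most
$\|x_0\|+2\sqrt n\sum_kD_k<1$. So the true run coincides with the ideal one. It
converges to a point $x^*$ with $\|x^*\|<1$ and $Ax^*=0$. There $f$ and
$\nabla f$ vanish, and the Hessian $2\gamma KA^\top QA$ has a negative
eigenvalue because $A$ is onto.\hfill$\Box$

\subsection{Second-order convergence with memory}

In the example, the noise grows with the stepsize and can undo an escape at any
scale. Rule \eqref{memory} prevents this, while leaving enough noise to start an
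escape. Throughout this subsection, Assumptions~\ref{a:f}--\ref{a:nondeg},
\eqref{sample} and \eqref{memory} hold, with $\mu\in(0,1)$.

Put $R_0=1+\theta^{-4}$ and $M=2\hat c\sqrt{1+R_0/\mu}$. We call iteration $k$
\emph{sensitive} if $r_k\le R_0$ and $\|\nabla f(x_k)\|\le M\Delta_k$. In such
an iteration the errors are comparable to the function differences being tested.
We first show that sensitive iterations occur near every limit point.

\begin{lemma}\label{lem:sens}
Let $z\in\R^n$ and $\rho>0$. Almost surely, if $\|x_k-z\|<\rho/2$ for infinitely
many $k$, then $\|x_k-z\|<\rho$ for infinitely many sensitive $k$.
\end{lemma}

\begin{pf}
Recall that $m_{k+1}\le\max\{B_{k+1},m_k-\mu B_k\}$ and
$B_{k+1}\le\theta^{-4}B_k$. We claim that
\begin{equation}\label{leak}
\E[m_{k+1}\mid\cF_k]\le m_k-\mu B_k/4\qquad\text{if $k$ is not sensitive}.
\end{equation}
If $r_k>R_0$, then $m_{k+1}\le m_k-\mu B_k$. Otherwise $m_{k+1}\le R_0B_k$ and
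$\|\nabla f(x_k)\|>M\Delta_k$. In this case $\Delta_{k+1}<2\Delta_k$ forces
$U_k>4R_0\Delta_k^2/\mu$ by \eqref{grad}, and this has conditional probability
at most $\mu/(4R_0)$. If instead $\Delta_{k+1}\ge2\Delta_k$, then
$m_{k+1}\le m_k-\mu B_k/2$. This proves \eqref{leak}.

Let $\tau$ be the first $k\ge j$ with $\|x_k-z\|<\rho/2$, and $\sigma$ the first
sensitive $k\ge\tau$. Between these times $m_k$ is a nonnegative
supermartingale, whereas $m_k\ge B_k\to\infty$. So $\sigma<\infty$ almost surely
on $\{\tau<\infty\}$.

If $k$ is not sensitive, convexity, \eqref{leak} and $r_k\le1+\log^2\Delta_k$
give, for a constant $c>0$,
\[
\E\big[m_{k+1}^{-1/8}-m_k^{-1/8}\mid\cF_k\big]\ge\frac\mu{32}B_km_k^{-9/8}
=\frac{\mu\,\Delta_k^{1/2}}{32\lambda^{1/8}r_k^{9/8}}\ge c\min\{\Delta_k,1\}.
\]
Summing over $\tau\le k<\sigma$, we obtain
\[
c\,\E\sum_{\tau\le k<\sigma}\min\{\Delta_k,1\}\le\E\sup_{k\ge j}m_k^{-1/8}
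\le\lambda^{-1/8}\Big(\sum_{k\ge j}\E\Delta_k^2\Big)^{1/4}.
\]
The right side tends to zero as $j\to\infty$, by Corollary~\ref{cor:first}.
Since $\|x_{k+1}-x_k\|\le\sqrt n(\Delta_k+\Delta_{k+1})$ and $\Delta_k\to0$, it
follows that $\PP(\tau<\infty,\ \|x_\sigma-x_\tau\|\ge\rho/2)\to0$. The event
that the conclusion of the lemma fails is almost surely contained in the lower
limit of these events, so it has probability zero.
\end{pf}

The next proposition is the main step. Neither the decrease $w$ nor its
probability $\pi$ depends on how small the stepsize is.

\begin{proposition}\label{prop:escape}
Let $\nabla^2f(z)$ have a negative eigenvalue. There are $\rho,w,\pi,d_0>0$ such
that, whenever $k$ is sensitive, $\|x_k-z\|<\rho$ and $\Delta_k\le d_0$,
\[
\PP\big(f(x_l)\le f(x_k)-w\text{ for some }l>k\mid\cF_k\big)\ge\pi .
\]
\end{proposition}

\begin{pf}
Let $H=\nabla^2f(z)$, and let $\nu$ be the smallest modulus of a negative
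eigenvalue of $H$. Then $\|Hh\|^2\ge-\nu\,h^\top Hh$ for all $h$. Put
\[
c_1=\frac{\sqrt\nu}{2\hat c},\qquad c_2=\sqrt{c_1^{-2}+b/2}-c_1^{-1},\qquad
\Lambda=\max\Big\{\frac4{\sqrt\nu},\frac{\sqrt n}{c_2}\Big\},\qquad
\eps=\frac1{2\Lambda^2}.
\]
Choose $\rho$ so that $\|\nabla^2f-H\|\le\eps$ within distance $2\rho$ of $z$.
Write $d=\Delta_k$ and $W_l=f(x_k)-\Phi_l$. For $\|h\|\le\rho$,
\begin{equation}\label{taylor}
\begin{split}
|f(x_k+h)-f(x_k)-\tfrac12h^\top Hh|&\le Md\|h\|+\tfrac\eps2\|h\|^2,\\
\|\nabla f(x_k+h)-Hh\|&\le Md+\eps\|h\|.
\end{split}
\end{equation}
We shall choose a large integer $J$, then a small $w\le\rho^2/\Lambda^2$, and
finally a small $d_0$.

\emph{Step 1: a region where the gradient is large.} Consider the condition
\begin{equation}\label{cone}
W_l\ge(4\Lambda Md)^2,\qquad\|x_l-x_k\|\le\Lambda\sqrt{W_l}.
\end{equation}
Suppose that it holds and that $W_l<w$, and let $h=x_l-x_k$. The first bound in
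\eqref{taylor} gives $W_l\le-\frac12h^\top Hh+W_l/2$, so
$\|Hh\|\ge\sqrt{\nu W_l}$. The second bound then gives
\begin{equation}\label{large}
\|\nabla f(x_l)\|\ge\tfrac12\sqrt{\nu W_l}.
\end{equation}

\emph{Step 2: the noise can enter this region.} Let $\bar d=2^Jd$ and
$s_i=2^J\bar\alpha_k^i\in[\eta\bar d,\bar d]$. Let $u$ be a unit vector with
$u^\top Hu\le-\nu$, and let $N\ge\sqrt n$ be a constant to be fixed. Choose
integers $n_i$ with $|(1+n_i)s_i-N\bar d u_i|\le\bar d$. Then
$N'=\max_i|n_i|\le1+(N+1)/\eta$.

We prescribe the following outcomes. In iteration $k$, every coordinate passes
along $+e_i$ and then passes exactly $J$ expansion tests. In each of the next
$N'$ iterations, coordinate $i$ takes one step along ${\rm sign}(n_i)e_i$
without expansion if it has taken fewer than $|n_i|$ such steps, and otherwise
does not move. These iterations are successful, so the stepsizes stay equal to
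the $s_i$.

At time $l_0=k+1+N'$ we then have $\Delta_{l_0}=\bar d$ and
$h=x_{l_0}-x_k=N\bar du+h'$, with $\|h'\|\le\sqrt n\,\bar d$. Fix $N$ so large,
independently of $J$, $w$ and $d$, that
\[
-\tfrac12h^\top Hh-M\bar d\|h\|-a\bar d^2\ge\tfrac38\nu N^2\bar d^2 .
\]
We have $\|h\|\le2N\bar d$, which is at most $\rho$ for small $d_0$, and
$\eps\le\nu/32$. So \eqref{taylor} gives
\begin{equation}\label{start}
\tfrac14\nu N^2\bar d^2\le W_{l_0}\le(2MN+2LN^2+2\eps N^2)\bar d^2 .
\end{equation}
Thus \eqref{cone} holds at $l_0$ if $J$ is large. Moreover, by \eqref{memory},
\begin{equation}\label{rstart}
r_{l_0}\ge\min\{(1-\mu)16^J,\ \log^2\bar d\}-N' .
\end{equation}
This is the only place where $\mu<1$ is used.

We now bound the probability of these outcomes. Let $T=\gamma4^J+2$. In the
exploration of each coordinate, require $(F-f(x_k))/d^2$ to lie within $1$ of
$0$ at the initial point, of $-jT$ at the $j$-th accepted point, and of $T$ at
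each rejected point. This enforces the outcomes, because every test has length
at most $\bar d$. The number of estimates is bounded, and by \eqref{taylor} so
is $|f-f(x_k)|/d^2$ at all the points involved. The sample sizes lie between
$\lambda\bar d^{-4}$ and $2R_0\lambda d^{-4}$, since $m_l\le m_k$ during these
iterations. So each scaled error $(F-f)/d^2$ has a conditional variance between
two positive constants. By the Berry--Esseen theorem \cite{Du} and
Assumption~\ref{a:nondeg}, its conditional distribution function is within
${\cal O}(d^2)$ of the centered normal one with that variance. For small $d_0$,
the prescribed outcomes therefore have conditional probability at least some
constant $2\pi>0$. From now on we assume that they occur.

\emph{Step 3: accurate iterations continue the escape.} Call iteration $l$
\emph{quiet} if $\gamma U_l\le b\Delta_l^2/2$. By Lemma~\ref{lem:U},
$\PP(l\text{ is not quiet}\mid\cF_l)\le1/r_l$. Let $\mathcal A$ be the set of
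$l\ge l_0$ such that iterations $l_0,\dots,l-1$ are quiet and
$W_{l_0},\dots,W_l<w$. Note that $\{l\in\mathcal A\}\in\cF_l$.

Let $l\in\mathcal A$ be quiet and satisfy \eqref{cone}. By \eqref{decr},
\eqref{grad} and \eqref{large}, $W_{l+1}\ge W_l+bS_l^2/2$ and
$S_l\ge c_1\sqrt{W_l}$. Consequently,
\begin{equation}\label{Wgrow}
W_{l+1}\ge(1+bc_1^2/2)W_l,\qquad
\sqrt{W_{l+1}}-\sqrt{W_l}\ge c_2S_l\ge\|x_{l+1}-x_l\|/\Lambda .
\end{equation}
So \eqref{cone} holds at $l+1$. By induction it holds on all of $\mathcal A$,
and $\mathcal A$ is finite.

If also $l+1\in\mathcal A$, then $\Delta_{l+1}\le S_l\le\sqrt{2W_{l+1}/b}$.
Since $l$ is quiet, $S_l^2\le2D_l^2$, and \eqref{grad} and \eqref{large} give
$\Delta_{l+1}\ge\theta S_l/\sqrt2\ge\theta c_1\sqrt{W_{l+1}/2}$. Together with
\eqref{start}, this shows that $\Delta_l^2/W_l$ is bounded above and below on
$\mathcal A$. By \eqref{Wgrow}, there are $K_0\ge1$ and $\varrho\in(0,1)$,
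independent of $J$, $w$ and $d$, such that
\begin{equation}\label{geom}
\Delta_j\le K_0\varrho^{\,l-j}\Delta_l,\qquad\Delta_l\le K_0\sqrt w
\qquad(j\le l\text{ in }\mathcal A).
\end{equation}

\emph{Step 4: memory keeps the iterations quiet.} Let
$K_1=K_0^4/(1-\varrho^4)$. By \eqref{geom},
$\sum_{l\in\mathcal A,\,l\ge j}B_l\le K_1B_j$ for $j\in\mathcal A$. Let
$\mathcal A_0$ consist of the $j\in\mathcal A$ with $j=l_0$ or
$r_j=1+\log^2\Delta_j$. By \eqref{geom} and \eqref{rstart}, we can choose $J$,
$w$ and $d_0$ so that
\[
\sum_{j\in\mathcal A_0}\frac1{r_j}\le\frac1{r_{l_0}}
+\sum_{t\ge0}\frac1{\log^2(K_0^2\sqrt w\,\varrho^{\,t})}\le\frac1{4K_1}.
\]
Let $l\in\mathcal A$, and let $j$ be the last element of $\mathcal A_0$ with
$j\le l$. The upper limit in \eqref{memory} is not attained at $j+1,\dots,l$, so
$m_l\ge m_j-\mu\sum_{i=j}^{l-1}B_i\ge m_j-K_1B_j\ge m_j/2$. Grouping the indices
$l$ according to $j$,
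\[
\sum_{l\in\mathcal A}\frac1{r_l}=\sum_{l\in\mathcal A}\frac{B_l}{m_l}
\le\sum_{j\in\mathcal A_0}\frac{2K_1B_j}{m_j}\le\frac12 .
\]
Hence, given $\cF_{l_0}$, the probability that some $l\in\mathcal A$ is not
quiet is at most $1/2$. If all of them are quiet, the first $l\ge l_0$ outside
$\mathcal A$ has $W_l\ge w$, and then $f(x_l)\le f(x_k)-w$.
\end{pf}

We can now prove the second main result.

\begin{theorem}\label{thm:second}
Let Assumptions~\ref{a:f}--\ref{a:nondeg} hold, and let SDFL use \eqref{sample}
and \eqref{memory} with any $\mu\in(0,1)$. For every starting point and all
initial stepsizes, almost surely every limit point $\bar x$ of $(x_k)$ satisfies
\[
\nabla f(\bar x)=0,\qquad\nabla^2f(\bar x)\succeq0 .
\]
\end{theorem}

\begin{pf}
The first condition follows from Corollary~\ref{cor:first}. Fix $z$ such that
$\nabla^2f(z)$ has a negative eigenvalue, and take $\rho,w,\pi,d_0$ from
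Proposition~\ref{prop:escape}. Let $E_k$ be the event that $f(x_l)\le f(x_k)-w$
for some $l>k$. Since $f(x_k)$ converges, the indicator of $E_k$ tends to zero
almost surely. By the dominated convergence theorem for conditional expectations
\cite{Du}, $\PP(E_k\mid\cF_k)\to0$ almost surely.

Since $\Delta_k\to0$, Proposition~\ref{prop:escape} implies that only finitely
many sensitive $k$ have $\|x_k-z\|<\rho$. By Lemma~\ref{lem:sens}, the open ball
of radius $\rho/2$ around $z$ almost surely contains no limit point. Countably
many such balls cover the set where $\nabla^2f$ has a negative eigenvalue.
\end{pf}

Theorems~\ref{thm:attract}(i) and \ref{thm:second} together give an exact
threshold.

\begin{corollary}
Fix $\theta$, $\eta$, $\gamma$ and $\mu\in(0,1]$. SDFL with \eqref{sample} and
\eqref{memory} has almost surely only second-order stationary limit points, for
all problems satisfying Assumptions~\ref{a:f}--\ref{a:nondeg} and all initial
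data, if and only if $\mu<1$.
\end{corollary}

\section{Asymptotic sample complexity}

Let $\mathcal N_k$ be the number of observations used before iteration $k$. For
smooth strongly convex functions, the worst-case error in value after $N$ noisy
observations cannot be of smaller order than $N^{-1/2}$ \cite{Sh}. The rule with
memory attains this exponent almost surely.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:second}, suppose that $f$ has compact level
sets and a nonsingular Hessian at each stationary point. Almost surely, $x_k$
converges to a strict local minimizer $x^*$ and
$\|x_k-x^*\|^2={\cal O}(\mathcal N_k^{-1/2}\log^6\mathcal N_k)$, with a random
constant.
\end{theorem}

\begin{pf}
The iterates are bounded and $\|x_{k+1}-x_k\|\to0$, so their limit set is
connected. Stationary points are isolated, so by Theorem~\ref{thm:second} this
set is a single strict local minimizer. There are countably many of these. Fix
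one, $x^*$, and a ball $O$ around it on which
$c\|x-x^*\|^2\le f(x)-f(x^*)\le C\|\nabla f(x)\|^2$. Fix also $k_0$. It suffices
to argue on the event that $x_k\in O$ for all $k\ge k_0$.

For $k\ge k_0$, let $Y_k=\Phi_k-f(x^*)$ until the iterates leave $O$, and
$Y_k=0$ from then on. By \eqref{grad}, $Y_k\le C'S_k^2$ for some $C'\ge b$. If
$Y_k>0$, then \eqref{decr} gives
$Y_{k+1}\le Y_k-b\max\{\Delta_k^2,Y_k/C'\}+\gamma U_k$; this also covers an exit
from $O$, because the right side is nonnegative. By Lemma~\ref{lem:U},
\[
\E[Y_{k+1}\mid\cF_k]\le\big(1-b/(2C')\big)Y_k .
\]
So $Y_k$ decays exponentially almost surely. Since
$\mathcal N_k\ge\lambda\Delta_{k-1}^{-4}\ge\lambda a^2Y_{k-1}^{-2}$, we get
$k={\cal O}(\log\mathcal N_k)$.

By the maximal inequality and Markov's inequality, each of the events
$\{\sup_{k\ge j}Y_k>j^2Y_j\}$ and $\{U_j>j^2\Delta_j^2\}$ has probability at
most $j^{-2}$. So for all large $j$ and all $k\ge j$,
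$Y_k\le C'j^2S_j^2={\cal O}(j^4\Delta_{j+1}^2)$. With
$d_k=\min_{j\le k}\Delta_j\to0$, this gives $Y_k={\cal O}(k^4d_k^2)$.

The stepsizes are bounded and $\Delta_j\ge\theta^j\Delta_0$. Hence each
iteration $j<k$ computes ${\cal O}(k)$ estimates, each from
${\cal O}(k^2d_k^{-4})$ observations. Thus
$\mathcal N_k={\cal O}(k^4d_k^{-4})$, and
$Y_k={\cal O}(k^6\mathcal N_k^{-1/2})$.
\end{pf}

\section{Conclusions}

The sampling rules \eqref{sample} all give SDFL the same first-order guarantee,
but they differ at second order. With $\lambda\Delta^{-4}$ observations per
estimate, Gaussian noise can pull the method back up to a strict saddle, and no
deterministic increase of $\lambda$ excludes convergence to such a point. With
rule \eqref{memory}, nondegenerate noise makes every limit point second-order
stationary.

Two limitations remain. The example in Theorem~\ref{thm:attract} has a very
large dimension and a singular Hessian, and we do not know whether an isolated
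nondegenerate saddle can be attracting when $r_k\equiv1$. Also,
Theorems~\ref{thm:second} and \ref{thm:rate} are asymptotic. The escape
probability in Proposition~\ref{prop:escape} may be extremely small, and we do
not claim a polynomial bound on the time needed to leave a saddle.

\end{document}
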